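# Group-Sparse Transfer Learning of Word Embeddings on Arbitrary Text

Claude

*Autonomous unpublished manuscript*

## Abstract

When a language model moves to a new domain, often only a few words need new embeddings. Known guarantees for exploiting this structure assume independent observations and a compatibility condition. We drop both assumptions and determine how the cost of efficient adaptation grows with the number $s$ of changed words. The cost is the total excess log loss, on one arbitrary text, over the best re-embedding of $s$ words in hindsight. For the $r$-dimensional output embeddings of any softmax model, with logit changes at most $B$, we give a deterministic polynomial-time predictor with cost $\widetilde{\mathcal O}(Bsr\min\{s,r\})$, against a lower bound of order $sr$. When the embeddings of $k$ context words also feed a bounded Lipschitz network, we obtain cost $\widetilde{\mathcal O}(s^{k+1})$ in polynomial time, for fixed $k$, $r$ and $B$. Under the hypergraphic planted clique conjecture this exponent is optimal for every $k\ge1$, although exhaustive search attains $\widetilde{\mathcal O}(s)$. Our predictors output probabilities rather than embeddings, and their running times are polynomials of high degree.

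## 1. Introduction

Transfer learning combines a model trained on plentiful *proxy* data with a small amount of *gold* data from the domain of interest. Bastani (2021) showed that, in regression, little gold data is needed if the two parameter vectors differ sparsely. Xu, Zhao, Bastani and Bastani (2021) carried this idea to word embeddings. They assume that the proxy and gold embedding matrices $U_p,U_g\in\mathbb R^{d\times r}$ differ in only $s$ rows, and they analyze a group-sparse penalty. Their motivating example is adaptation from a single article.

Their theory does not cover that example. It treats observations as independent, whereas each word of an article depends on the earlier ones. It also needs a quadratic compatibility condition, which can fail as soon as two words appear in nearly the same contexts. In sparse linear regression, no polynomial-time method is known to attain fast rates on all designs. A natural question is whether word embeddings face the same obstacle.

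We show that they do not. We let the text be arbitrary and measure *regret*, the total log loss minus that of the best re-embedding of $s$ words. Throughout, $\widetilde{\mathcal O}$ hides powers of logarithms, including those of the vocabulary size $d$ and the text length $n$.

- **Output embeddings (Theorem 3).** Take any frozen network with a softmax output layer and any context length. Against re-embeddings that move each logit by at most $B$, a polynomial-time predictor has regret $\widetilde{\mathcal O}(Bsr\min\{s,r\})$ on every text. It does not need to know $s$. For fixed $B$, this is optimal up to logarithms whenever $r$ or $s$ is bounded.
- **Tied embeddings (Theorem 4).** Suppose the embeddings of $k$ context words also enter a bounded Lipschitz network, so that the problem is nonconvex. For fixed $k$, $r$ and $B$, regret $\widetilde{\mathcal O}(s^{k+1})$ is attainable in polynomial time. For log-bilinear models, including the one with logit matrix $UU^T$, the time is also polynomial in $r$.
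- **Optimality (Theorem 5).** Under the hypergraphic planted clique conjecture, no polynomial-time predictor for Lipschitz networks improves the exponent $k+1$.

The key observation is that a ratio of two softmax probabilities involves only two output embeddings. For any design whose rows involve two words, we construct polynomially many tests that together control all $s$-sparse directions, however ill-conditioned (Theorem 2). The tests can be computed online, and we correct our predictions until they pass all of them.

**Related work.** The extended version of Xu et al. (2021) also bounds the error at local minima, under a condition of restricted strong convexity type. Foster et al. (2018) and Agarwal et al. (2022) obtain logarithmic regret for softmax regression in polynomial time, with bounds proportional to $dr$. Gerchinovitz (2013) proves sparsity regret bounds for arbitrary sequences with an exponential weighting scheme that is not known to be efficient. Kale et al. (2017) give efficient online algorithms under restricted isometry.

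For least squares on general designs, fast rates are out of reach for separable penalties (Zhang et al., 2017) and, under a complexity assumption, for efficient sparse estimators (Zhang et al., 2014). Positive results for ill-conditioned designs assume low treewidth or few outlying eigenvalues (Kelner et al., 2021; 2023), or a random support (Chandrasekaran et al., 2025). We allow arbitrary spectra, co-occurrence graphs and supports.

The closest method is the feature adaptation of Kelner et al. (2023). From it we take the idea of representing sparse predictors in a larger dictionary, and of adding the current predictor as a feature. Correcting forecasts against tests comes from defensive forecasting (Vovk et al., 2005), multicalibration (Hébert-Johnson et al., 2018) and online boosting (Beygelzimer et al., 2015). Our dictionary combines online ridge regression and leverage scores (Azoury & Warmuth, 2001; Cohen et al., 2016), greedy load balancing (Azar et al., 1995), and a linear-algebraic analogue of forest packing (Nagamochi & Ibaraki, 1992). The hardness proof follows the pattern of Berthet & Rigollet (2013) and Awasthi et al. (2015).

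## 2. Problem Formulation

**Notation.** The vocabulary is $[d]=\{1,\dots,d\}$, with $d\ge2$, and $U^w$ is row $w$ of $U$. Running times count arithmetic operations, comparisons, and evaluations of $\exp$, $\log$ and the given network.

**Sequential prediction.** In round $t=1,\dots,n$, the learner sees the proxy model's distribution $p_t$ on $[d]$. For each word $w$, it also sees features $x_{t,w},z_{t,w}\in\mathbb R^r$ of norm at most one. It outputs a distribution $q_t$, sees the next word $y_t$, and incurs the loss $-\log q_t(y_t)$. Nothing is assumed about how the sequence arises.

**Group sparse structure.** A matrix $\Delta\in\mathbb R^{d\times r}$ and a shared vector $b\in\mathbb R^r$ define the adapted model

$$p_t^{\Delta,b}(w)\propto p_t(w)e^{g_t(w)},\qquad g_t(w)=\langle\Delta^w,x_{t,w}\rangle+\langle b,z_{t,w}\rangle .$$

Given $1\le B\le R$, let $\mathcal C_s$ consist of the pairs $(\Delta,b)$ such that

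- $\Delta$ has at most $s$ nonzero rows;
- $\|\Delta\|_F^2+\|b\|^2\le R^2$;
- $|g_t(w)|\le B$ for all $t$ and $w$.

The learner knows $n$, $B$ and $R$. We write $L=\log(2ndrR)$ and

$$\mathrm{Reg}_s=\sup_{(\Delta,b)\in\mathcal C_s}\ \sum_{t=1}^n\log\frac{p_t^{\Delta,b}(y_t)}{q_t(y_t)}.$$

**Application to word embeddings.** Suppose a network maps the preceding text to a hidden state $h_t$, scaled so that $\|h_t\|\le1$, and predicts $p_t(w)\propto\exp\langle U_p^w,h_t\rangle$. With $x_{t,w}=h_t$ and $z_{t,w}=0$, the adapted model is the same network with output embeddings $U_g=U_p+\Delta$. The shared vector $b$ is used only in Section 4.4.

## 3. Naïve Estimators

The *Bayes mixture* of $W$ predictors averages them, weighting each by the probability it has assigned to the text so far. By telescoping, its total loss exceeds that of the best of them by at most $\log W$.

There are three immediate strategies for the embedding problem. Relearning all rows has regret $\widetilde{\mathcal O}(dr)$ (Foster et al., 2018). Fine-tuning by online gradient descent has regret $\mathcal O(R\sqrt n)$ (Zinkevich, 2003). The Bayes mixture over all supports and a $1/n$-net of parameters has regret $\mathcal O(srL)$, but takes time exponential in $s$. This last regret is nearly the best possible.

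**Theorem 1.** *If $d>s$, $n\ge sr$ and $R\ge\sqrt{sr}$, then every predictor has (expected) regret $\mathrm{Reg}_s\ge sr/3$ on some sequence.*

We give a proof in Appendix D.

## 4. Group Sparse Transfer Learning

### 4.1. Estimation Procedure

**Definition 1.** *A pairwise design is a sequence of rows $e=1,\dots,N$. Row $e$ consists of two words $w_e,w'_e$, possibly equal, and a vector $\xi_e$ of norm at most one. This vector has blocks in $\mathbb R^m$ indexed by $0,1,\dots,d$, and vanishes outside blocks $0$, $w_e$ and $w_e'$. A test is a rule that assigns a number $f(e)$ to row $e$ using only rows $1,\dots,e$.*

Set

$$M=2nd,\quad N=nM^2,\quad m=r+1,\quad B'=4B+\log M,\quad \tilde p_t(w)=p_t(w)+\frac{e^{-2B}}{nd}.$$

Let $\mathcal F$ be the family of tests from Theorem 2 below, with $\rho=4(R+B')$.

The procedure runs $\lceil n\log d\rceil+2$ stages in every round. Each stage predicts probabilities that are positive multiples of $1/M$, and the first stage predicts the uniform distribution. If one stage predicts $q_t$, the next stage proceeds as follows.

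1. **Form pairs.** Let $\Xi_{t,w}$ have block $0$ equal to $\big(z_{t,w},\frac1{B'}\log\frac{\tilde p_t(w)}{q_t(w)}\big)$, block $w$ equal to $(x_{t,w},0)$, and all other blocks zero. For each ordered pair $(w,w')$, append to this stage's design $M^2q_t(w)q_t(w')$ rows with words $w,w'$ and vector $(\Xi_{t,w}-\Xi_{t,w'})/4$.
2. **Tilt.** For $f\in\mathcal F$, let $\bar f_t(w)$ be the average of $f$ over the new rows whose first word is $w$. For each $\eta$ such that $|\eta|$ is a power of two in $[1/(2N),N]$, the expert $(f,\eta)$ predicts proportionally to $q_t(w)e^{\eta\bar f_t(w)}$.
3. **Mix and round.** Let $\tilde q_t$ be the Bayes mixture of these experts. Give word $w$ probability $\lceil(M-d)\tilde q_t(w)\rceil/M$, and add the remaining mass to word $1$.

The final prediction is the Bayes mixture of all stages.

### 4.2. Replacing the Compatibility Condition

Let $Q$ be the measure that gives each row mass $\omega=n/N$, where $N\ge n$. For functions on rows, write $Qf=\omega\sum_ef(e)$, $\|f\|^2=Q(f^2)$ and $\|f\|_\infty=\max_e|f(e)|$.

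**Theorem 2.** *Given $\rho\ge1$, there is a family $\mathcal F$ of $\mathrm{poly}(N,d)$ tests, computable in time $\mathrm{poly}(N,d,m)$ and satisfying $\|f\|+\|f\|_\infty\le3\sqrt n$, with the following property on every pairwise design. Let $P$ be a nonnegative measure on the rows with total mass $n$, and suppose that, for some $\Lambda\ge1$,*

$$|Pf-Qf|\le\Lambda\big(\|f\|+\|f\|_\infty+1/N\big)\quad\text{for all }f\in\mathcal F.\tag{1}$$

*Let $\theta(e)=\langle\xi_e,\beta\rangle$, where $\|\beta\|\le\rho$ and $\beta$ vanishes outside block $0$ and $s\ge1$ other blocks. Then*

$$|P\theta-Q\theta|\le C\Lambda\Big(\sqrt\Gamma\,L_0^2\,\|\theta\|+\Gamma L_0^3\,(\|\theta\|_\infty+1)\Big),$$

*where $\Gamma=sm\min\{s,m\}$, $L_0=\log(2Ndm\rho)$ and $C$ is universal.*

We give a proof in Appendix A. The bound depends on the size of the predictions $\theta$, and only logarithmically on the size of the coefficients $\beta$. A compatibility condition serves to relate these two sizes, which is why none is needed here.

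The proof gives each row to one of its two words, so that no word owns much statistical leverage. Rows owned by changed words are then cheap to represent. Every other row depends on at most one changed word, so it belongs to a low-dimensional regression in which the cheap rows act as outliers.

### 4.3. Main Result

**Theorem 3.** *The procedure of Section 4.1 is deterministic and runs in time $\mathrm{poly}(n,d,r)$. On every sequence, and for all $s\ge1$ simultaneously,*

$$\mathrm{Reg}_s=\mathcal O\big((B+L)\,sr\min\{s,r\}\,L^6\big).$$

We give a proof in Appendix B. Table 1 compares this bound with those of Section 3.

*Table 1. Regret for output embeddings on arbitrary text, up to logarithms.*

| Estimator | Ours | All rows | Gradient descent | Exhaustive |
|---|---|---|---|---|
| Regret | $Bsr\min\{s,r\}$ | $dr$ | $R\sqrt n$ | $sr$ |
| Polynomial time | yes | yes | yes | no |

The theorem gives a generalization bound for a single dependent text, with no mixing assumption.

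**Corollary 1.** *Let $y_t$ have conditional law $\pi_t(w)\propto\exp\langle U_g^w,h_t\rangle$, where $h_t$ is any observed function of the past with $\|h_t\|\le1$. Suppose $U_g-U_p$ has at most $s$ nonzero rows, each of norm at most $B$. Given an estimate $\widehat U_p$ with $\max_w\|\widehat U_p^w-U_p^w\|\le\nu$, our predictor satisfies*

$$\frac1n\,\mathbb E\sum_{t=1}^n\mathrm{KL}(\pi_t\,\|\,q_t)\le\frac{\nu^2}{2}+\widetilde{\mathcal O}\Big(\frac{Bsr\min\{s,r\}}{n}\Big).$$

*Proof.* Use $\widehat U_p$ as the proxy, with $R=B\sqrt d$. The comparator $\Delta=U_g-U_p$ has logits within $\nu$ of the true ones. By Hoeffding's lemma, $\mathrm{KL}(\pi_t\|p_t^{\Delta,0})\le\nu^2/2$. Take expectations in Theorem 3. □

### 4.4. Application to Tied Embeddings

We now let the embeddings also act as inputs. In round $t$, the learner sees a distribution $\mu_t$, context words $v_{t,1},\dots,v_{t,k}$, and a map $h_t$ from $k$-tuples in the unit ball of $\mathbb R^r$ to $\mathbb R^r$. We assume that $\|h_t\|\le B$, and that $h_t$ is $\kappa$-Lipschitz with respect to the largest displacement of its arguments, where $B,\kappa\ge1$ are known. A matrix $U$ with rows in the unit ball predicts

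$$p_t^U(w)\propto\mu_t(w)\exp\big\langle U^w,\ h_t(U^{v_{t,1}},\dots,U^{v_{t,k}})\big\rangle .$$

The learner knows such a matrix $U_p$. Regret is now measured against the best such $U_g$ that differs from $U_p$ in at most $s$ rows.

The model is *log-bilinear* if $h_t(u_1,\dots,u_k)=B\sum_i\alpha_{t,i}u_i$ for known weights with $\sum_i|\alpha_{t,i}|\le1$. For $k=1$ and $\alpha_{t,1}=1$, the logits are entries of $BUU^T$ plus biases. This is the likelihood counterpart of the factorization studied by Xu et al. (2021).

**Theorem 4.** *Fix $k\ge1$. There is a deterministic predictor whose regret, on every sequence and for all $s\ge1$, is*

$$\widetilde{\mathcal O}\big(B\,s^{k+1}\,r\min\{s,r\}\big),$$

*where $\widetilde{\mathcal O}$ hides a factor $\mathcal O_k(\log^{k+7}(2ndrB\kappa))$. It runs in time $(2nr\kappa)^{\mathcal O(kr)}\,\mathrm{poly}(n,d,r)$. For log-bilinear models, the same regret is attainable in time $\mathrm{poly}(n,d,r)$.*

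We give a proof in Appendix C. An exhaustive Bayes mixture still has regret $\widetilde{\mathcal O}(sr)$ in this model. We show next that the extra factor $s^k$ is a computational cost.

## 5. Computational Lower Bound

We use the following case of the hypergraphic planted clique conjecture (see Luo & Zhang, 2020), read in the same model of computation as the predictor. For $k=1$, it is a case of the usual planted clique conjecture.

**Conjecture 1.** *Consider the $(k+1)$-uniform hypergraph on $d_0$ vertices that contains each edge independently with probability $1/2$. No polynomial-time test distinguishes it, with vanishing error, from the same hypergraph with a clique planted on $\lfloor d_0^{1/3}\rfloor$ random vertices.*

**Theorem 5.** *Fix $k\ge1$ and $\epsilon>0$, and assume Conjecture 1. In the model of Section 4.4, with $r=B=1$ and $\kappa=k$, no polynomial-time predictor guarantees regret $s^{k+1-\epsilon}\,\mathrm{polylog}(nd)$ on every sequence. For $k=1$, this holds already for log-bilinear models.*

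We give a proof in Appendix D.

## 6. Conclusion

For prediction, group-sparse transfer of word embeddings needs neither a stochastic model of the text nor a compatibility condition. For fixed $k$, $r$ and $B$, the best polynomial-time regret has exponent $1$ in $s$ when only output embeddings change. It has exponent $k+1$ when $k$ input embeddings change as well, assuming Conjecture 1.

Several questions remain open. We do not know whether the factors $B$ and $\min\{s,r\}$ are necessary, or whether $k+1$ is the right exponent for log-bilinear models with $k\ge2$. A practical algorithm with these guarantees is also open.

## A. Proof of Theorem 2

Let $\lambda=1/(2n^3\rho^2)$, so that $\lambda<1$ and $\sqrt\lambda\,\rho\le n^{-3/2}$. Let $J\subseteq[d]$ be the set of words on whose blocks $\beta$ is nonzero. The tests will not depend on $J$, $s$ or $\beta$.

### A.1. Online ridge regression

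Define

$$\Sigma_e=\lambda I+\omega\sum_{i\le e}\xi_i\xi_i^T,\qquad \ell_e=\xi_e^T\Sigma_e^{-1}\xi_e,\qquad Hf(e)=\omega\sum_{i\le e}\xi_e^T\Sigma_e^{-1}\xi_i\,f(i).$$

Note that $\omega\ell_e<1$, and that $Hf$ is a test whenever $f$ is. Let $V=\{e:\ell_e\le1\}$, and let $1_e$ be the indicator of row $e$.

**Lemma 1.** *For every function $f$ and row $e$:*

*(a) $\|Hf\|\le2\|f\|$ and $\|H1_e\|\le\omega\sqrt{2\ell_e}$.*

*(b) On $V$, we have $|Hf|\le\|f\|$, $|H1_e|\le\omega\sqrt{\ell_e}$ and $|H\theta-\theta|\le n^{-3/2}$.*

*Proof.* (a) Let

$$\Phi_e(u)=\omega\sum_{i\le e}\big(2f(i)\langle\xi_i,u\rangle-\langle\xi_i,u\rangle^2\big)-\lambda\|u\|^2 .$$

Its maximizer $u_e$ satisfies $\langle\xi_e,u_e\rangle=Hf(e)$. Therefore

$$\max\Phi_e\le\max\Phi_{e-1}+\omega\big(2f(e)Hf(e)-Hf(e)^2\big).$$

Since $\max\Phi_0=0\le\max\Phi_N$, summing gives $\|Hf\|^2\le2Q(f\cdot Hf)$. Cauchy–Schwarz gives the first claim. For $f=1_e$, the right side equals $2\omega^2\ell_e$, which gives the second.

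(b) Let $j\in V$. We have $\omega\sum_{i\le j}(\xi_j^T\Sigma_j^{-1}\xi_i)^2\le\ell_j\le1$, so $|Hf(j)|\le\|f\|$. For $e\le j$, the relation $\Sigma_e\preceq\Sigma_j$ gives $|\xi_j^T\Sigma_j^{-1}\xi_e|\le\sqrt{\ell_j\ell_e}$. For $e>j$, we have $H1_e(j)=0$. Finally, $\theta(j)-H\theta(j)=\lambda\xi_j^T\Sigma_j^{-1}\beta$, whose absolute value is at most $\sqrt{\lambda\ell_j}\,\rho$. □

### A.2. Owners

The *load* of a word is the sum of $\omega\ell_e$ over the rows it owns. When a row arrives, its *owner* is whichever of its two words has the smaller current load, with ties going to the first. The other word is its *partner*. If the two words coincide, that word plays both roles.

**Lemma 2.** *Every final load is $\mathcal O(mL_0^2)$.*

*Proof.* Let $L_1=\log(1+n/\lambda)=\mathcal O(L_0)$. Fix a nonempty set $X$ of words, and consider the rows with both words in $X$. Define $\Sigma'_e$ and $\ell'_e$ using only these rows. Then $\ell_e\le\ell'_e$. Moreover, $\omega\ell'_e\le-\log(1-\omega\ell'_e)$, and the right side is the increase in $\log\det\Sigma'$ caused by row $e$. These rows span at most $m(|X|+1)$ dimensions, and $\Sigma'\preceq(\lambda+n)I$. Hence

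$$\sum_{e:\ w_e,w_e'\in X}\omega\ell_e\le2m|X|L_1.\tag{2}$$

Let $A=4mL_1+1$, and let $X_j$ be the set of words with final load at least $jA$. Each row adds less than one to a load. So a word in $X_{j+1}$ receives load at least $A-1$ from rows that arrive when its load is already at least $jA$. By the greedy rule, both words of such a row lie in $X_j$. Thus (2) gives $|X_{j+1}|\le|X_j|/2$, and $X_j$ is empty for $j>\log_2d$. □

Define the *cost* $c_e$ as the least integer power of two that is at least $\max\{\ell_e,1/n\}$. For a set $Y$ of rows, put $c(Y)=\omega\sum_{e\in Y}c_e$. Costs take $\mathcal O(L_0)$ values, and

$$\omega c_e\le2,\qquad Q(Y\setminus V)\le c(Y).\tag{3}$$

### A.3. Bundles and tests

For intervals $I,I'\subseteq[d]$ and a cost value $c$, the *stream* $(I,I',c)$ consists of the rows with partner in $I$, owner in $I'$ and cost $c$. For a row of this stream, form a vector $\zeta_e$ from the constant $1$, block $0$ of $\xi_e$, and block $v$ of $\xi_e$ for each word $v$ with $\{v\}\in\{I,I'\}$. Thus $\zeta_e$ has dimension at most $3m+1$, and $1\le\|\zeta_e\|^2\le2$.

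Each stream distributes its rows, on arrival, among *bundles* $F_1,F_2,\dots$. Let $S_j=\lambda I+\sum_{e'\in F_j}\zeta_{e'}\zeta_{e'}^T$, computed from the current contents of $F_j$. Row $e$ joins the first bundle with $\zeta_e^TS_j^{-1}\zeta_e>1$. An empty bundle always qualifies. Each insertion more than doubles $\det S_j$, so

$$|F_j|\le K:=(3m+1)\log_2(1+2N/\lambda)=\mathcal O(mL_0).$$

If $e$ skips $F_j$, set $\gamma(e,e')=\zeta_{e'}^TS_j^{-1}\zeta_e$ for each $e'$ then in $F_j$. In all other cases, set $\gamma(e,e')=0$. For every bundle that $e$ skips,

$$\sum_{e'\in F_j}\gamma(e,e')^2\le1,\qquad\Big\|\zeta_e-\sum_{e'\in F_j}\gamma(e,e')\zeta_{e'}\Big\|=\lambda\|S_j^{-1}\zeta_e\|\le\sqrt\lambda.\tag{4}$$

For $0\le i\le\log_2N$, the *layer* $E_i$ of the stream is the union of the bundles $F_j$ with $2^i\le j<2^{i+1}$. It has at most $2^iK$ rows. The *atoms* of the stream are the functions

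$$a_{i,e'}(e)=\gamma(e,e')\,1[e\in E_i],\qquad e'\in[N].$$

They are bounded by one. The family $\mathcal F$ consists of:

- $1_VH1_e$, for each $e\in[N]$;
- $1_VHa$ and $1_{V^c}\,a$, for each atom $a$ of each stream;
- $1_{Y\setminus V}$, where $Y$ is a layer of a stream or the set of rows owned by one word.

These functions are indexed by a fixed set of size $\mathrm{poly}(N,d)$. Each value is computed in polynomial time from the current and earlier rows. Lemma 1 gives $\|f\|+\|f\|_\infty\le3\sqrt n$ for all of them.

### A.4. Decomposition

Partition $[d]$ into a family $\mathcal I$ of at most $2s+1$ intervals, each of which is a singleton or is disjoint from $J$. We select streams, and a set $T$ of rows, as follows.

- If $m\le s$, select the streams $(I,[d],c)$ with $I\in\mathcal I$, and let $T$ be the set of rows owned by words in $J$. Since $c_e\le2\ell_e+2/n$, Lemma 2 gives $c(T)=\mathcal O(smL_0^2)$.
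- If $m>s$, select the streams $(I,I',c)$ with $I,I'\in\mathcal I$, and let $T$ be empty.

In both cases the selected streams partition the rows. Their number $G$ is $\mathcal O(sL_0)$ in the first case and $\mathcal O(s^2L_0)$ in the second. Hence

$$KG=\mathcal O(\Gamma L_0^2),\qquad K\big(c(T)+s\big)=\mathcal O(\Gamma L_0^3).\tag{5}$$

Consider a row of a selected stream $E$ that is not in $T$. Every block contributing to $\theta(e)$ appears in $\zeta_e$. So there is a vector $\beta_E$, of norm at most $\rho$, such that

$$\theta(e)=\langle\zeta_e,\beta_E\rangle\quad\text{for all }e\in E\setminus T.\tag{6}$$

**Lemma 3.** *We can write $\theta=\psi+\chi+\varepsilon$, with $\|\varepsilon\|_\infty\le n^{-3/2}$, so that the following hold.*

*(a) $\psi=\sum_a\psi_a\,a$ is a combination of atoms, with*

$$\sum_a|\psi_a|\,\|a\|=\mathcal O(\sqrt\Gamma L_0^2)\,\|\theta\|,\qquad\sum_a|\psi_a|=\mathcal O(\Gamma L_0^3)\,\|\theta\|_\infty .$$

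*(b) $\chi$ is supported on $T\cup T'$, where $T'$ is a disjoint union of $\mathcal O(GL_0)$ layers and $c(T\cup T')=\mathcal O(\Gamma L_0^3)$. Moreover, $\|\chi\|\le2\|\theta\|$, $|\chi|\le\|\theta\|_\infty$ on $T'$, and $|\chi|\le(1+\sqrt K)\|\theta\|_\infty$ on $T$.*

*Proof.* Fix a selected stream $E$, and let $\tau=|E\cap T|$. Call layer $i$ *good* if $2^i\ge2(\tau+1)$, and *bad* otherwise.

The bad layers contain at most $4K(\tau+1)$ rows. All rows of $E$ have the same cost, so by (3) these layers have total cost at most $4K(c(E\cap T)+2)$. Let $T'$ be the union of the bad layers of all selected streams, and put $\psi=0$ on $T'$. The bound on $c(T\cup T')$ follows from (5).

Now let layer $i$ be good. At least $2^i-1-\tau\ge2^{i-1}$ of the bundles $F_1,\dots,F_{2^i-1}$ never receive a row of $T$. One of these, say $F$, satisfies

$$\sum_{e'\in F}\theta(e')^2\le2^{1-i}\sum_{e\in E}\theta(e)^2.\tag{7}$$

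On $E_i$, set $\psi=\sum_{e'\in F}\theta(e')\,a_{i,e'}$. Every row of $E_i$ skipped $F$. So (4) and (6) give $|\theta-\psi|\le\sqrt\lambda\,\rho\le n^{-3/2}$ on $E_i\setminus T$. We let $\chi$ be the restriction of $\theta-\psi$ to $T\cup T'$, and $\varepsilon$ its restriction to the other rows.

By (4), $\sum_{e'\in F}\|a_{i,e'}\|^2\le\omega|E_i|\le\omega2^iK$. With (7) and Cauchy–Schwarz, this gives

$$\sum_{e'\in F}|\theta(e')|\,\|a_{i,e'}\|\le\sqrt{2K}\,\|\theta1_E\|.$$

Summing over the $\mathcal O(L_0)$ layers and the $G$ disjoint streams gives $\mathcal O(L_0\sqrt{KG})\|\theta\|$. In total we use $\mathcal O(KGL_0)$ atoms, each with coefficient at most $\|\theta\|_\infty$. By (5), this proves (a).

Finally, on a good layer, (4) and (7) give

$$\psi(e)^2\le\sum_{e'\in F}\theta(e')^2\le\min\Big\{K\|\theta\|_\infty^2,\ \frac1{\tau+1}\sum_{e'\in E}\theta(e')^2\Big\}.$$

The first bound gives the pointwise estimate on $T$. Summing the second over the $\tau$ rows of $E\cap T$, and then over streams, gives $\|\psi1_T\|\le\|\theta\|$. Hence $\|\chi\|\le2\|\theta\|$. □

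### A.5. Completing the proof

Write $D=P-Q$, so that $|Df|\le2n\|f\|_\infty$ for every $f$.

**Rows in $V$.** We have

$$1_V\theta=1_VH\psi+1_VH\chi+1_V(H\varepsilon+\theta-H\theta).$$

Since $\|\varepsilon\|\le1/n$, Lemma 1(b) bounds the last term by $2/n$ pointwise. It therefore contributes at most $4$ to $|D\theta|$.

By (1) and Lemma 1, $|D(1_VHa)|\le\Lambda(3\|a\|+1)$ for every atom. So Lemma 3(a) bounds $|D(1_VH\psi)|$ as the theorem requires.

Since $1/N=\omega/n\le\omega\sqrt{c_e}$, we likewise have $|D(1_VH1_e)|\le4\Lambda\omega\sqrt{c_e}$. Expanding $\chi=\sum_e\chi(e)1_e$ and using Lemma 3(b),

$$|D(1_VH\chi)|\le4\Lambda\,\omega\sum_e|\chi(e)|\sqrt{c_e}\le4\Lambda\|\chi\|\sqrt{c(T\cup T')}=\mathcal O\big(\Lambda\sqrt\Gamma L_0^{3/2}\big)\|\theta\|.$$

**Rows outside $V$.** Here $\varepsilon$ contributes at most $2$. By (1), $|D(1_{V^c}a)|\le\Lambda(\|a\|+2)$, so Lemma 3(a) again handles $\psi$.

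For a test of the form $1_{Y\setminus V}$, (1) and (3) give

$$(P+Q)(Y\setminus V)\le2c(Y)+\Lambda\big(\sqrt{c(Y)}+2\big)\le3\Lambda\big(c(Y)+1\big).$$

Apply this to the layers that form $T'$, and to the at most $s$ owned sets that form $T$. Because $P$ is nonnegative, Lemma 3(b) and (5) give

$$|D(1_{V^c}\chi)|\le3\Lambda\|\theta\|_\infty\Big(c(T')+\mathcal O(GL_0)+(1+\sqrt K)\big(c(T)+s\big)\Big)=\mathcal O(\Lambda\Gamma L_0^3)\,\|\theta\|_\infty .$$

Adding these bounds proves Theorem 2. □

## B. Proof of Theorem 3

There are polynomially many stages, rows and experts, which gives the running time. Let $W=\mathrm{poly}(n,d)$ be the number of experts in a stage. Note that $L_0=\mathcal O(L)$.

**Step 1: some stage cannot be improved much.** Rounding multiplies each probability by at least $1-1/(2n)$, so it adds at most $1$ to the total loss. Define the *gain* of an expert as the total loss of the stage it tilts, minus its own total loss. If some expert has gain above $\log W+2$, then the next stage has total loss smaller by at least $1$.

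The first stage has total loss $n\log d$, and losses are nonnegative. So there is a stage for which all gains are at most $\log W+2$. From now on, $q_t$ denotes its predictions. The final mixture loses only $\mathcal O(L)$ relative to this stage.

**Step 2: this stage passes the tests.** Consider the design built from $q_t$. For a row $e$ of round $t$, let

$$P(e)=\omega\,\frac{1[w_e=y_t]}{q_t(y_t)}.$$

Each round has $P$-mass one. For any test $f$,

$$Pf=\sum_t\bar f_t(y_t),\qquad Qf=\sum_{t,w}q_t(w)\bar f_t(w),\qquad\sum_{t,w}q_t(w)\bar f_t(w)^2\le\|f\|^2,$$

where the last relation is Jensen's inequality. We have $e^u\le1+u+u^2$ for $|u|\le1$. Hence, whenever $|\eta|\,\|f\|_\infty\le1$, the expert $(f,\eta)$ has gain at least

$$\eta(Pf-Qf)-\eta^2\|f\|^2 .$$

Let $\sigma=\|f\|+\|f\|_\infty+1/N$, which lies in $[1/N,N]$. Choose $\eta$ in the grid with the sign of $Pf-Qf$ and with $1/(2\sigma)<|\eta|\le1/\sigma$. This yields (1) with $\Lambda=2(\log W+3)=\mathcal O(L)$.

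**Step 3: passing the tests bounds the regret.** Fix $(\Delta,b)\in\mathcal C_s$, and let $\pi_t\propto\tilde p_te^{g_t}$. Replacing $p_t$ by $\tilde p_t$ increases the normalizing constant by at most $e^{-B}/n$, hence by a factor of at most $1+1/n$. So the total loss of $\pi_t$ exceeds that of $p_t^{\Delta,b}$ by at most $1$.

Also, $\pi_t(w)\ge e^{-4B}/M$ and $q_t(w)\ge1/M$. Therefore $\phi_t=\log(\pi_t/q_t)$ satisfies $|\phi_t|\le B'$.

For a row of round $t$, put $\theta(e)=\phi_t(w_e)-\phi_t(w_e')$. The normalizing constant cancels in this difference. Thus $\theta(e)=\langle\xi_e,\beta\rangle$, where $\beta$ has block $0$ equal to $4(b,B')$ and block $w$ equal to $4(\Delta^w,0)$. We have $\|\beta\|\le\rho$ and $\|\theta\|_\infty\le2B'$.

Let $\mathcal K=\sum_t\mathrm{KL}(q_t\|\pi_t)$. Then

$$Q\theta=0,\qquad P\theta=\sum_t\phi_t(y_t)+\mathcal K,\qquad\mathcal K=\sum_{t,w}q_t(w)\big(e^{\phi_t(w)}-1-\phi_t(w)\big).$$

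The elementary inequality $e^u-1-u\ge u^2/(2+|u|)$ gives

$$\|\theta\|^2\le2\sum_{t,w}q_t(w)\phi_t(w)^2\le2(B'+2)\,\mathcal K .$$

Theorem 2 now gives, for a universal constant $C'$,

$$\sum_t\phi_t(y_t)\le C'L^3\sqrt{\Gamma B'\mathcal K}-\mathcal K+C'\Gamma B'L^4=\mathcal O(\Gamma B'L^6),$$

where the last step maximizes over $\mathcal K\ge0$. Since $B'=\mathcal O(B+L)$ and $\Gamma=\mathcal O(sr\min\{s,r\})$, the theorem follows. □

The bound also holds if the sequence stops before round $n$. To see this, append rounds with zero features in which $p_t$ is a point mass at $y_t$. Every comparator has zero loss on these rounds.

## C. Proof of Theorem 4

We first recall context-tree weighting (Willems et al., 1995).

**Lemma 4.** *Suppose each round reveals a key $v_t\in[d]$ before the prediction. For each dyadic interval $I$, run a copy of a given predictor on the rounds with $v_t\in I$, and let $\mathcal L_I$ be its total loss. These copies can be combined, using $\mathcal O(\log d)$ of them per round, into a predictor with total loss at most $\sum_{I\in\mathcal I}\mathcal L_I+2|\mathcal I|$ for every partition $\mathcal I$ into dyadic intervals.*

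*Proof.* Pad the range of keys to a power of two. For a singleton, let $Z_I=e^{-\mathcal L_I}$, using the loss so far. For an interval with halves $I'$ and $I''$, let

$$Z_I=\tfrac12e^{-\mathcal L_I}+\tfrac12Z_{I'}Z_{I''}.$$

In a round, only the intervals containing $v_t$ change. By induction over these intervals, the updated values of $Z_I$, summed over the possible words $y_t$, equal the previous value. So the ratios at the root define a predictor. Unrolling the recursion gives $Z_{\rm root}\ge2^{-2|\mathcal I|}\prod_{I\in\mathcal I}e^{-\mathcal L_I}$. □

Apply Lemma 4 in nested fashion, once for each key $v_{t,1},\dots,v_{t,k}$. Fix a comparator $U_g$, and let $\Delta=U_g-U_p$. There is a dyadic partition $\mathcal I$ with $|\mathcal I|\le1+s\lceil\log_2d\rceil$ in which every changed word is a singleton. Up to an additive $2k|\mathcal I|^k$, our regret is at most the sum of the regrets of a base predictor on the $|\mathcal I|^k$ boxes $I_1\times\dots\times I_k$.

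Within a box, the vectors $\delta_i=\Delta^{v_{t,i}}$ do not depend on $t$, and they have norm at most $2$. It remains to give a base predictor with regret $\mathcal O_k\big(Bsr\min\{s,r\}\log^7(2ndrB\kappa)\big)$ on such a box.

**General networks.** Take a grid of size $(2nr\kappa)^{\mathcal O(r)}$ that approximates the ball of radius $2$ to within $1/(n\kappa)$. For each $k$-tuple $(\tilde\delta_i)$ of grid points, let $\tilde h_t$ be the value of $h_t$ at the projections of $U_p^{v_{t,i}}+\tilde\delta_i$ onto the unit ball. Run the procedure of Theorem 3 with

$$p_t(w)\propto\mu_t(w)e^{\langle U_p^w,\tilde h_t\rangle},\qquad x_{t,w}=\tilde h_t/B,\qquad z_{t,w}=0,$$

logit bound $2B$, and $R=2B\sqrt d$. The comparator $(B\Delta,0)$ is admissible, and it predicts proportionally to $\mu_t(w)e^{\langle U_g^w,\tilde h_t\rangle}$.

For the tuple nearest to $(\delta_i)$, these logits are within $1/n$ of those of $p_t^{U_g}$. So the two total losses differ by at most $2$. The Bayes mixture over all tuples adds $\mathcal O(kr\log(2nr\kappa))$, and it is the required base predictor.

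**Log-bilinear models.** Take $p_t=p_t^{U_p}$. The logits of $p_t^{U_g}$ differ from those of $p_t$ by

$$g_t(w)=B\Big\langle\Delta^w,\sum_i\alpha_{t,i}U_p^{v_{t,i}}\Big\rangle+B\sum_i\alpha_{t,i}\langle\Delta^w,\delta_i\rangle+B\sum_i\alpha_{t,i}\langle\delta_i,U_p^w\rangle ,$$

and $|g_t|\le2B$. This has the form of Section 2 in dimension at most $k(r+1)$, with features

$$x_{t,w}=\frac1{\sqrt2}\Big(\sum_i\alpha_{t,i}U_p^{v_{t,i}},\ (\alpha_{t,i})_i\Big),\qquad z_{t,w}=(\alpha_{t,i}U_p^w)_i .$$

The parameter of word $w$ is $\sqrt2B\big(\Delta^w,(\langle\Delta^w,\delta_i\rangle)_i\big)$, which vanishes for unchanged words. The shared parameter is $B(\delta_i)_i$. Their total squared norm is at most $44kdB^2$. Theorem 3, with logit bound $2B$ and $R=7B\sqrt{kd}$, therefore supplies the base predictor without a grid. □

## D. Proofs of Theorems 1 & 5

Both proofs use the following fact. If two words are equally likely, then moving the log-odds by one toward the observed word reduces the loss by $\log\frac{2e}{1+e}>\frac13$.

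*Proof.* (Theorem 1) Use one round for each pair $(w,i)\in[s]\times[r]$. In that round, $p_t$ is uniform on $\{w,d\}$, all features $x_{t,\cdot}$ equal the $i$th basis vector, and $z_{t,\cdot}=0$. Draw $y_t$ from $p_t$. Any predictor has expected loss at least $\log2$ per round.

Let entry $(w,i)$ of $\Delta$ be $1$ if $y_t=w$ and $-1$ otherwise, and let the other rows be zero. Then $(\Delta,0)\in\mathcal C_s$, and its loss is at most $\log2-1/3$ per round. Pad the sequence as at the end of Appendix B. □

*Proof.* (Theorem 5) Given a $(k+1)$-uniform hypergraph on $[d_0]$, take the vocabulary $[d_0]\cup\{\star\}$. Set $U_p=0$, $s=\lfloor d_0^{1/3}\rfloor$ and

$$h_t(u_1,\dots,u_k)=u_1\cdots u_k.$$

On $[-1,1]^k$ this map is bounded by one and $k$-Lipschitz. For $k=1$, it is log-bilinear.

Use one round for each set $v_1<\dots<v_k<w$ of vertices, so that $n=\binom{d_0}{k+1}$. The context words are $v_1,\dots,v_k$, and $\mu_t$ is uniform on $\{w,\star\}$. The next word is $w$ if the set is an edge, and $\star$ otherwise. Run the predictor and compute

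$$Z=\prod_{t=1}^n2q_t(y_t).$$

Without a planted clique, $\mathbb EZ\le1$. By Markov's inequality, $\log Z<\frac16\binom{s}{k+1}$ with probability tending to one.

With a planted clique, let $U_g$ be its indicator vector. This comparator has loss at most $\log2-1/3$ on the $\binom s{k+1}$ rounds inside the clique, and loss exactly $\log2$ on all other rounds. The assumed regret bound then gives

$$\log Z\ge\frac13\binom s{k+1}-s^{k+1-\epsilon}\,\mathrm{polylog}(nd)\ge\frac16\binom s{k+1}$$

for large $d_0$. Thresholding $Z$ is therefore a polynomial-time test with vanishing error, which contradicts Conjecture 1. □
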